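# High-dimensional Linear Bandits with Knapsacks Have Three Phases of Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax regret of sparse linear contextual bandits with knapsacks (CBwK) when the covariates satisfy only a sparse eigenvalue condition. Consider $K$ arms, sparsity $s$, horizon $T$ and reward-to-capacity ratio $Z$, and suppose that the optimal allocation serves at most $N\le T$ queries. For a fixed number of resources and a polynomially large feature dimension, the minimax regret is, up to logarithmic factors,
$$\min\left\{N,\ \ ZK^{1/3}(sN)^{2/3},\ \ Z^{4/5}K^{3/5}(sN)^{2/5}T^{1/5},\ \ K\sqrt{ZsT}\right\}.$$
The lower bound needs only one resource and holds for a well-conditioned covariance matrix. It shows that the factor $Z^{4/3}$ in the $T^{2/3}$ guarantee of Ma, Xia and Jiang can be lowered to $Z$ and no further. It also shows that the exponent $2/3$ is optimal only when few queries are served per arm. Between the $2/3$ and $1/2$ regimes lies a third phase, in which both known rates are polynomially suboptimal. A primal–dual algorithm with a pilot estimate and a robust online forecaster attains all three rates.

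## 1. Introduction

In contextual bandits with knapsacks, a decision maker sees a stream of queries and assigns each to an arm or declines it. Rewards and resource consumptions must be learned from the queries that are served. When queries have many features, it is natural to assume sparse linear models and to ask for regret that is logarithmic in the dimension $d$.

Ma, Xia and Jiang (2023) obtained guarantees of this kind. Their basic result, Theorem 3, requires only that the covariates be bounded and have well-behaved sparse eigenvalues. It gives regret
$$\widetilde O\left(Z\sqrt T+Z^{4/3}K^{1/3}(sT)^{2/3}\right),\tag{1}$$
where $Z\ge1$ bounds the ratio of the optimal reward to the smallest capacity. Without knapsacks, their Theorem 6 gives $\widetilde O(K^{1/3}(sT)^{2/3})$. They regard this rate as optimal for large $d$ because of the lower bound of Jang, Zhang and Jun (2022). However, that lower bound concerns one parameter vector and an exponentially large action set. It does not cover $K$ arms with separate parameters, and it has no resources.

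In this paper we find the optimal rate in their model. The answer involves one more quantity, a bound $N$ on the number of queries that the optimal allocation serves. The value $N=T$ is always valid, and a tight knapsack can make $N$ much smaller. Define
$$\Psi_1=ZK^{1/3}(sN)^{2/3},\qquad \Psi_2=Z^{4/5}K^{3/5}(sN)^{2/5}T^{1/5},\qquad \Psi_3=K\sqrt{ZsT},$$
$$\Psi=\min\{N,\Psi_1,\Psi_2,\Psi_3\}.\tag{2}$$
The single number $\omega=(sN/K)(Z/T)^{3/4}$ decides which of the three rates is smallest.

| Phase | Range | Rate, if below $N$ |
|---|---|---|
| I | $\omega\le1$ | $\Psi_1=K\sqrt{ZT}\,\omega^{2/3}$ |
| II | $1\le\omega\le s^{5/4}$ | $\Psi_2=K\sqrt{ZT}\,\omega^{2/5}$ |
| III | $\omega\ge s^{5/4}$ | $\Psi_3=K\sqrt{ZT}\,s^{1/2}$ |

### 1.1. Main Results and Contributions

First, we prove that every policy has worst-case regret $\Omega(\Psi/\sqrt{\log T})$ (Theorem 1). One family of instances covers all three phases. The parameter of each arm consists of $q$ groups of $k$ coordinates, and the phases correspond to $q=1$, to $1<q<s$, and to $k=1$. The main difficulty is that the policy sees each covariate before deciding whether to sample it. We handle this by controlling the posterior first within a group and then across groups.

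Second, we give an algorithm with regret $\widetilde O(\Psi)$ for any fixed number of resources (Theorem 3). For any number of resources it attains $\widetilde O(\Psi_1)$, which sharpens (1). In Phase II it improves on the better of $\Psi_1$ and $\Psi_3$ by a factor as large as $s^{1/5}$.

Third, we settle the problem without knapsacks. When the rate $K^{1/3}(sT)^{2/3}$ is sublinear, it is optimal exactly if $K\gtrsim sT^{1/4}$, up to logarithms. Below this threshold there is a range of $K$ in which the optimal rate is $s^{2/5}(KT)^{3/5}$. With a knapsack, all three phases occur already for a single arm.

### 1.2. Related Literature

Bandits with knapsacks were introduced by Badanidiyuru, Kleinberg and Slivkins (2018), and the linear contextual model is due to Agrawal and Devanur (2016). General CBwK methods use policy classes (Badanidiyuru, Langford and Slivkins 2014; Agrawal, Devanur and Li 2016) or regression oracles (Han et al. 2023; Slivkins, Sankararaman and Foster 2023). With an exhaustive sparse regression oracle and a fixed number of resources, the latter give bounds of order $ZK\sqrt{sT}$. Thus it is not new that $\sqrt T$ regret is statistically possible for fixed $K$. For sparse CBwK under a condition on the population covariance, the recent work of Wang et al. (2026) again obtains $\widetilde O(T^{2/3})$. We know of no earlier lower bound that matches any of these guarantees jointly in $K,s,Z,N$ and $T$.

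For sparse linear bandits, Hao, Lattimore and Wang (2020) proved the first $T^{2/3}$ lower bound, and Jang, Zhang and Jun (2022) sharpened its dependence on $s$. We borrow their idea of making the informative samples costly. Flynn, Olkhovskaya and Rognon-Vael (2025) prove a $\sqrt{KsT}$ lower bound for a shared parameter with no eigenvalue condition. Hiding $k$ coordinates among $k^2$ is a classical device in sparse testing and functional estimation (Ingster, Tsybakov and Verzelen 2010; Cai and Guo 2017).

Our algorithm draws on several known tools. It samples arms by inverse gap weighting (Abe and Long 1999; Foster and Rakhlin 2020), analyzed in the small-loss manner of Foster and Krishnamurthy (2021). Its predictions come from defensive forecasting (Vovk, Takemura and Shafer 2005). Amortila, Cao and Krishnamurthy (2024) showed, in offline regression, that ignoring small disagreements between models prevents the amplification of approximation error. We use an online version of that idea.

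## 2. Notations

Let $[n]=\{1,\dots,n\}$, and let $\mathbf e_j$ be the $j$th basis vector. The $j$th coordinate of $x$ is $x(j)$. The positive and negative parts of a real number $u$ are $u_+$ and $u_-$. The symbols $c,c_0,c_1,\dots$ are positive universal constants, and $\lesssim$ hides such a constant. We put $\ell=\log(2mdKT)$, where $m$ is the number of resources. The notations $\widetilde O$ and $\widetilde\Theta$ hide powers of $\ell$. Throughout, $T\ge3$, $s\le d$, $Z\ge1$ and $N\in[T]$.

## 3. The Sparse CBwK Model

There are $K$ arms and $m$ resources with capacities $C=(C_1,\dots,C_m)$. The smallest capacity is $C_{\min}>0$. In period $t\in[T]$ the policy observes an independent draw $x_t\in\mathbb R^d$ from an unknown law $F$ and selects $a_t\in\{0,\dots,K\}$.

Arm $0$ is the null arm, which earns and consumes nothing. An arm $a\in[K]$ returns a reward $r_t\in[-1,1]$ and a consumption $b_t\in[0,1]^m$. Their joint law depends only on $(a,x_t)$, and their means are $\langle\mu_a,x_t\rangle$ and $W_ax_t$. If a capacity is exceeded, the current reward is lost and the process ends. The total reward of a policy $\pi$ is $V^\pi$.

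The offline value $V^{\rm Off}$ is the largest total mean reward of an assignment of arms to $x_1,\dots,x_T$ whose total mean consumption is at most $C$. As in Ma, Xia and Jiang (2023),
$$\operatorname{Regret}(\pi)=\mathbb EV^{\rm Off}-\mathbb EV^\pi.$$
Their Lemma 1 states that $\mathbb EV^{\rm Off}\le V^{\rm UB}$, where
$$V^{\rm UB}=\max_y\Big\{T\,\mathbb E\sum_{a\in[K]}\langle\mu_a,x\rangle y_a(x)\ :\ T\,\mathbb E\sum_{a\in[K]}W_ax\,y_a(x)\le C\Big\}.$$
The maximum is over measurable $y\ge0$ with $\sum_{a\in[K]}y_a(x)\le1$.

### 3.1. Sparsity and scarcity

**Assumption 1.**

1. We have $\|x\|_\infty\le1$, and $\mathbb E\langle v,x\rangle^2\ge\frac14\|v\|_2^2$ for every $2s$-sparse $v$.
2. Each $\mu_a$ and each row of each $W_a$ is $s$-sparse, with entries in $[-1,1]$.
3. We have $V^{\rm UB}\le ZC_{\min}$, and some maximizer $y^*$ satisfies $T\,\mathbb E\sum_{a\in[K]}y_a^*(x)\le N$.

With $N=T$, these are the basic conditions of Ma, Xia and Jiang (2023) with the constants normalized and with no bound on the largest sparse eigenvalue. Our $s$ is their $s_0$. Since outcomes are bounded, the noise is conditionally centered and sub-Gaussian. The policy knows $C,T,s,Z$ and $N$.

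## 4. Minimax Lower Bound

**Theorem 1.** *Suppose that $s\ge3$, $d\ge T^4$ and $N\ge c_1Z\log T$, where $c_1$ is a sufficiently large universal constant. For every policy $\pi$ there is an instance satisfying Assumption 1 on which*
$$\operatorname{Regret}(\pi)\gtrsim\Psi/\sqrt{\log T}.$$
*The instance satisfies $\frac14I\preceq\mathbb Exx^\top\preceq2I$, and all its resources are copies of a single one. If $Z<3$, every pull consumes exactly one unit and the capacity is $N$.*

### 4.1. The hard instance

We first describe a game without resources. Its parameters are a price $\lambda\ge2$ and positive integers $q,k$. Set
$$L=\lceil16KT/N\rceil,\qquad G=T^2,\qquad\nu=T/(2L),$$
and assume that
$$10^8K\le N\le T,\qquad k^2\le L,\qquad qk^2\le T.\tag{3}$$
For a small constant $c_0$, let
$$\Delta=\frac{c_0}{\sqrt{\log T}}\min\left\{1,\ \lambda\Big(\frac{Kqk^2}N\Big)^{1/3},\ \frac{K\sqrt{\lambda qT}}N\right\},\qquad\tau=\frac\Delta{k\sqrt q}.\tag{4}$$

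**Covariates.** The first two coordinates record the type of the query. The others are indexed by $(j,i,h,\kappa,u)\in[L]\times[q]\times[G]\times[k]\times[k]$. The $k^2$ coordinates that share $(j,i,h)$ form a *group*. The law $F_0$ is as follows.

- With probability $1/2$ the query is *costly*. Then $(x(1),x(2))=(1,0)$, and all other coordinates are independent uniform signs.
- For each $j\in[L]$, with probability $1/(2L)$ the query is *ordinary, of segment $j$*. Then $(x(1),x(2))=(0,1)$. Each group with first index $j$ receives one independent uniform sign, shared by its $k^2$ coordinates. The remaining coordinates are zero.

**Prior.** Draw $J_a\in[L]$, $H_{a,i}\in[G]$ and $U_{a,i,\kappa}\in[k]$ independently and uniformly. Put
$$\theta_{a,i}=\tau\sum_{\kappa\in[k]}\mathbf e_{(J_a,\,i,\,H_{a,i},\,\kappa,\,U_{a,i,\kappa})},\qquad\theta_a=\sum_{i\in[q]}\theta_{a,i},\qquad f_a(x)=\langle\theta_a,x\rangle.$$

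**Feedback.** Let $\psi$ denote clipping to $[-1/4,1/4]$. Pulling arm $a$ at $x$ reveals a bit $Y$ with mean
$$\tfrac34x(1)+\tfrac1\lambda x(2)-\tfrac1\lambda\psi(f_a(x))\tag{5}$$
and earns the *score* $1-\lambda Y$. Declining a query earns zero. On a costly query the mean score is at most $5/4-3\lambda/4\le-\lambda/8$. On an ordinary query it equals $\psi(f_a(x))$, which vanishes outside segment $J_a$.

A player who knows the parameters can earn a score of order $K\nu\Delta\asymp N\Delta$. A learner earns only a small fraction of this.

**Proposition 1.** *Under (3), if $c_0$ is small enough, every strategy that makes at most $N$ pulls in expectation has expected total score at most $K\nu\Delta/50$. Both expectations include the prior.*

The last two terms in (4) correspond to the two ways of finding $J_a$. Costly queries test all segments at once, but they see only the small coefficient $\tau$. Ordinary queries see the larger group coefficient $k\tau$, but they test one segment at a time. Optimizing $N\Delta$ subject to $qk\lesssim s$ produces (2). To obtain Theorem 1, we use $Y$ as the reward signal when $Z$ is small and as the consumption when $Z$ is large.

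## 5. Online Allocation with a Robust Forecaster

### 5.1. Rescaling

Put
$$B=\min\{C_{\min},N\},\qquad z=\min\{Z,N/B\},\qquad\tilde b_{t,i}=\frac{B\,b_{t,i}}{\min\{C_i,N\}}\in[0,1].$$
Since $y^*$ serves at most $N$ queries, we have $V^{\rm UB}\le zB\le N$. Moreover, $y^*$ uses at most $B$ of each rescaled resource in expectation. A policy that respects the rescaled capacity $B$ also respects $C$. We add a dummy resource with $\tilde b_{t,0}=B/T$.

Given a probability vector $\eta_t$ on $\{0,\dots,m\}$, the loss in period $t$ is
$$X_t=\frac{1-r_t+z\sum_{i\in[m]}\eta_{t,i}\tilde b_{t,i}}{z+2}\in[0,1].$$
The null arm has loss $h_0=1/(z+2)$.

### 5.2. The algorithm

A *model* $v$ is a candidate value of $(\mu_a,W_a)_{a\in[K]}$. It is *$\epsilon$-close at $x$* if each of its $(m+1)K$ predicted means at $x$ is within $\epsilon$ of the true mean. For $\epsilon>0$ and $f,g\in[0,1]$, define
$$S_\epsilon(u)=\operatorname{sign}(u)(|u|-\epsilon)_+,\qquad\varphi(f,g)=\frac{S_\epsilon(f-g)}{2(f+g+\epsilon)}\in[-\tfrac12,\tfrac12].$$

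**Algorithm 1.** The inputs are a pilot size $n\ge0$, a tolerance $\epsilon$, and rates $\gamma\ge1$ and $\delta\le1/2$. Before every period, stop permanently if the total use of a rescaled resource $i\in[m]$ exceeds $B-1$.

1. Pull each arm $n$ times. Use this pilot sample to build a finite set $\mathcal V$ of models. Set $w(v)=1$ for $v\in\mathcal V$, and $\alpha_i=1$ for $0\le i\le m$.
2. In each later period $t$, do the following.
   - Set $\eta_t=\alpha/\|\alpha\|_1$ and observe $x_t$. Let $f_a^v$ be the mean loss of arm $a$ under model $v$, clipped to $[0,1]$.
   - For each $a\in[K]$, find $\hat f_a\in[0,1]$ with $\sum_vw(v)\varphi(f_a^v,\hat f_a)=0$. Set $h_a=\hat f_a+2\epsilon$.
   - Let $\hat a$ minimize $h_a$ over $\{0,\dots,K\}$. Select each $a\ne\hat a$ with probability
   $$p_a=\frac{h_0}{(K+1)h_0+\gamma(h_a-h_{\hat a})},$$
   and select $\hat a$ with the remaining probability.
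   - If $a_t\ne0$, multiply each $w(v)$ by $1+\varphi(f_{a_t}^v,\hat f_{a_t})(X_t-\hat f_{a_t})$.
   - Multiply each $\alpha_i$ by $1+\delta\tilde b_{t,i}$.

The root $\hat f_a$ exists because the sum is continuous, nonnegative at $0$ and nonpositive at $1$. This choice keeps $\sum_vw(v)$ constant.

## 6. Regret of the Algorithm

### 6.1. Regret analysis

We first bound the regret in terms of the size and accuracy of $\mathcal V$. For the analysis, we regard the pilot sample as drawn in full even if the algorithm stops during it.

**Theorem 2.** *Let Assumption 1 hold. Fix $\iota\in\{0,1\}$ and a number $\mathsf H\ge\log|\mathcal V|+\iota$. Suppose that, with probability at least $1-1/T$, the set $\mathcal V$ contains a model that is $\epsilon$-close outside a set of $F$-probability at most $\iota/T$. Take*
$$\delta=\min\Big\{\tfrac12,\sqrt{\log(m+1)/B}\Big\},\qquad\gamma=\max\Big\{1,\sqrt{(K+1)h_0T/\mathsf H}\Big\},$$
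*with $\gamma=(K+1)T$ if $\mathsf H=0$. Then Algorithm 1 satisfies*
$$\operatorname{Regret}\lesssim ZKn+ZN\epsilon+\sqrt{ZKT\mathsf H}+Z\mathsf H+\sqrt{ZN\ell}+Z\ell.$$

The approximation error $\epsilon$ is charged only on the $N$ queries that $y^*$ serves, and it carries no factor of $K$. The usual square-loss analysis charges $\epsilon\sqrt K$ in all $T$ periods, which is too much for Phase II.

### 6.2. The three phases

A pilot of size $n$ places each parameter vector in an $\ell_1$ ball of radius $\varrho=\widetilde O(s/\sqrt n)$. At accuracy $\varrho/\sqrt q$, such a ball can be approximated by $q$-sparse perturbations of its center. In Phase I we keep only the center. In Phase II we use an intermediate $q$. In Phase III we skip the pilot and use a grid of all $s$-sparse models.

**Theorem 3.** *There is a policy whose regret on every instance satisfying Assumption 1 is*
$$\lesssim\ell^3\min\left\{N,\ \Psi_1,\ m^{1/5}\Psi_2,\ m^{1/2}\Psi_3\right\}.$$
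*Hence, for fixed $m$ and under the conditions of Theorem 1, the minimax regret is $\widetilde\Theta(\Psi)$.*

**Remark 1 (Dependence on $Z$).** Consider guarantees of the form $\widetilde O(Z\sqrt T+Z^\alpha K^{1/3}(sT)^{2/3})$. The bound (1) has $\alpha=4/3$, while its informal summary in Ma, Xia and Jiang (2023) displays the power $1/3$. The smallest valid exponent is $\alpha=1$. Theorem 3 attains it. For the converse, take $s=3$, $N=T$, $K=\lceil\sqrt T\rceil$ and $Z=T^{1/6}$. Then $\Psi\asymp T$, while the guarantee is $\widetilde O(T^{2/3}+T^{(5+\alpha)/6})$.

## 7. Application to Bandits and to Single-Arm Allocation

**Corollary 1.** *Let $s\ge3$ and $d\ge T^4$, and impose parts 1 and 2 of Assumption 1.*

*(a) Without knapsacks, with $K$ arms and the null arm, the minimax regret for large $T$ is*
$$\widetilde\Theta\left(\min\left\{T,\ K^{1/3}(sT)^{2/3},\ s^{2/5}(KT)^{3/5},\ K\sqrt{sT}\right\}\right).$$

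*(b) With one arm that may be pulled at most $N$ times, where $c_1\log T\le N\le T$, the minimax regret is*
$$\widetilde\Theta\left(\min\left\{N,\ (sN)^{2/3},\ (sN)^{2/5}T^{1/5},\ \sqrt{sT}\right\}\right).$$

Both parts follow from Theorems 1 and 3 with $Z=m=1$. For (a), take $N=T$, so that the capacity imposes no constraint. In the upper bounds the consumption is known, and every model uses its known value.

In (a), the phases change at $K=(T/s)^{1/4}$ and $K=sT^{1/4}$. In (b), they change at $N=T^{3/4}/s$ and $N=s^{1/4}T^{3/4}$. A large dimension alone therefore does not force the exponent $2/3$. That exponent also requires many arms or a tight knapsack.

## 8. Discussion on the Scope of the Results

Our bounds match in $K,s,Z,N$ and $T$. They also match in $m$, up to logarithms, in Phase I. In the other phases we do not claim that the powers of $m$ are necessary. The condition $d\ge T^4$ is used only for the lower bound, and we have not optimized it. The hard instances have binary outcomes, so the noise law depends on the covariate, as is usual for bounded rewards. We make no claim for noise with a fixed known law.

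The upper bound is statistical. The pilot uses best-subset regression, and $\mathcal V$ can be exponentially large in Phases II and III. In Phase I there is a single model, and the pilot matters only through its $\ell_1$ error. There an efficient estimator with the same error, such as the Lasso under a restricted eigenvalue condition, gives a polynomial-time policy. We do not address efficient algorithms for the other two phases.

---

# Supplement

## A. Additional Results

The two lemmas of this section are standard. The first is Maurey's sampling argument (Pisier 1981). The second is a weak form of the bounds for bounded designs in Rudelson and Zhou (2013). We include proofs for completeness.

### A.1. Sparse approximation of an $\ell_1$ ball

Let $\mathcal M(\varrho,q)$ be the set of averages of $q$ vectors from $\{0,\pm\varrho\mathbf e_1,\dots,\pm\varrho\mathbf e_d\}$. It has at most $(2d+1)^q$ elements.

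**Lemma 1.** *If $\|v\|_1\le\varrho$, there is a random $v'\in\mathcal M(\varrho,q)$ such that, for every $x\in[-1,1]^d$ and $\epsilon>0$,*
$$\mathbb P(|\langle v-v',x\rangle|>\epsilon)\le2\exp\big(-q\epsilon^2/(2\varrho^2)\big).$$

*Proof.* Draw $\varrho\operatorname{sign}(v(j))\mathbf e_j$ with probability $|v(j)|/\varrho$, and $0$ with the remaining probability. Average $q$ independent draws and apply Hoeffding's inequality. ∎

### A.2. Pilot estimation error

**Lemma 2.** *Let $c_2s\ell^3\le n\le T$, with $c_2$ large enough. Estimate each $\mu_a$ and each row of $W_a$ by least squares over $s$-sparse vectors, using the $n$ pilot samples of arm $a$. With probability at least $1-1/T$, all estimates have $\ell_1$ error at most $\varrho=c_3s\ell^{3/2}/\sqrt n$.*

*Proof.* Fix an arm, with pilot covariates $x_1,\dots,x_n$. Consider the $O(\ell)$ levels $u=2^j/4\le\sqrt{2s}$, where $j\ge0$. Put $p_u=c/(u^2\ell)$ with $c$ small, and $q_u=\lceil c's\ell/u^2\rceil$ with $c'$ large.

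Call $v'\in\mathcal M(\sqrt{2s},q_u)$ *$u$-visible* if $\mathbb P(|\langle v',x\rangle|\ge3u/4)\ge p_u/2$. By Chernoff's bound, such a $v'$ has $|\langle v',x_j\rangle|\ge3u/4$ at $np_u/4$ or more sample points, except with probability $\mathrm e^{-np_u/16}$. We have $np_u\ge cc_2s\ell^2/u^2$ and $q_u\log(2d+1)\lesssim s\ell^2/u^2$. For large $c_2$, the property therefore holds for all arms, levels and visible vectors with probability at least $1-1/(2T)$.

Let $v$ be a $2s$-sparse unit vector, so that $\|v\|_1\le\sqrt{2s}$. Since
$$\tfrac14\le\mathbb E\langle v,x\rangle^2\le\tfrac1{16}+\sum_u4u^2\,\mathbb P(|\langle v,x\rangle|\ge u),$$
some level satisfies $\mathbb P(|\langle v,x\rangle|\ge u)\ge p_u$. In Lemma 1, an error above $u/4$ has probability at most $2\mathrm e^{-c'\ell/64}$, which is less than $1/(n+2/p_u)$. A union bound and Markov's inequality thus give a $v'$ whose error is at most $u/4$ at every sample point and outside a set of $F$-probability $p_u/2$. This $v'$ is $u$-visible. Consequently
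$$\frac1n\sum_j\langle v,x_j\rangle^2\ge\frac{u^2}4\cdot\frac{p_u}4\gtrsim\frac1\ell.$$

Let $\xi_j$ be the noise in one of the regressions. By Hoeffding's inequality, $\|n^{-1}\sum_j\xi_jx_j\|_\infty\lesssim\sqrt{\ell/n}$ in all regressions with probability at least $1-1/(2T)$. The estimation error $v$ is $2s$-sparse, and optimality of least squares gives
$$\frac{\|v\|_2^2}\ell\lesssim\frac1n\sum_j\langle v,x_j\rangle^2\le\frac2n\sum_j\xi_j\langle v,x_j\rangle\lesssim\sqrt{\frac{s\ell}n}\,\|v\|_2.$$
The claim follows from $\|v\|_1\le\sqrt{2s}\|v\|_2$. ∎

## B. Proofs of Main Results

### B.1. Proof of Proposition 1

**Preliminaries.** Condition (3) gives
$$16K\le L\le T/2,\qquad N/34\le K\nu\le N/32,\qquad\nu\ge10^6.\tag{6}$$
The second-moment matrix $\Sigma_0$ of $F_0$ is block diagonal. The type coordinates give the block $\frac12I$, and each group gives the block $\frac12I+\frac1{2L}\mathbf 1\mathbf 1^\top$. Since $k^2\le L$, we have $\frac12I\preceq\Sigma_0\preceq I$.

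Put $\beta=20\log T$, and define three caps:
$$n_1=8\nu\Delta/\lambda,\qquad n_3=200N/K,\qquad n_2=200n_3/L.$$
By (4) and (6), a small enough $c_0$ ensures that
$$\frac{n_1\tau^2}{\lambda^2}\le\frac{10^{-4}}\beta,\qquad\frac{n_2k^2\tau^2}\lambda\le\frac18,\qquad\Delta^2\le\frac1{32\beta},\qquad\Delta\le\frac1{800}.\tag{7}$$

Let $f$ be the sum of any subset of the functions $\langle\theta_{a,i},\cdot\rangle$, $i\in[q]$. Given the parameters and the type and segment of the query, $f(x)$ is a weighted sum of independent signs with variance at most $\Delta^2$. Hence, conditionally and unconditionally,
$$|f(x)|\le qk\tau=\sqrt q\,\Delta,\qquad\mathbb P(|f(x)|>1/4)\le2\mathrm e^{-\beta}.\tag{8}$$

The mean (5) lies in $[5/8,7/8]$ on costly queries and in $[3/(4\lambda),5/(4\lambda)]$ on ordinary ones. If two means in the relevant interval differ by $g/\lambda$, the corresponding Bernoulli laws satisfy
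$$\mathrm{KL}\le\chi^2\le\begin{cases}10g^2/\lambda^2&\text{on a costly query},\\4g^2/\lambda&\text{on an ordinary query}.\end{cases}\tag{9}$$
Both bounds are at most $3g^2$.

We include the strategy's random seed in the history. Fix an arm $a$, and track three counts: its pulls on costly queries, its pulls in segment $J_a$, and all its pulls. Their caps are $n_1$, $n_2$ and $n_3$, respectively. Let $\sigma=\sigma_a$ be the first period in which the chosen action makes a count exceed its cap, with $\sigma=\infty$ if there is none. Put $A_t=\mathbf 1\{t<\sigma,\ a_t=a\}$.

Let $\bar{\mathbb P}$ be the law of the game in which pulls of $a$ in periods $t\ge\sigma$ are answered as if $\theta_a=0$. The parameters and the history up to and including the choice of $a_\sigma$ have the same joint law under $\mathbb P$ and $\bar{\mathbb P}$. Steps 1–3 take place under $\bar{\mathbb P}$. We repeatedly use that $x_t$ is independent of the parameters and the past, and that $A_t$ is determined by the past, $x_t$ and $J_a$.

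**Step 1: the posterior within a group is flat.** Fix $i\in[q]$, and write $U_\kappa=U_{a,i,\kappa}$. Let $\mathcal G_t$ be generated by the history before period $t$ and all parameters except $U_1,\dots,U_k$.

Let $\Lambda_t^{\kappa,u}$ be the likelihood of this history under the true parameters, divided by its likelihood when $U_\kappa$ is replaced by $u$. The replacement leaves $f_a$ unchanged on ordinary queries. On costly queries it changes $f_a$ by at most $2\tau$. Thus $\log\Lambda_t^{\kappa,u}$ moves only in costly periods with $A_t=1$, and there are at most $n_1$ of them.

Given all parameters, each such increment has absolute value at most $16\tau/\lambda$ and, by (9), conditional mean at most $40\tau^2/\lambda^2$. By (7), these means sum to at most $1/2$. The maximal Azuma–Hoeffding inequality gives
$$\bar{\mathbb P}\Big(\max_t\log\Lambda_t^{\kappa,u}>1\Big)\le\exp\Big(-\frac{\lambda^2}{2048\,n_1\tau^2}\Big)\le\mathrm e^{-\beta}.$$
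Let $\mathcal B$ be the union of these $k^2$ events.

Let $\pi_t^\kappa(u)$ be the posterior probability of $U_\kappa=u$ given $\mathcal G_t$ and the other $U_{\kappa'}$. Outside $\mathcal B$,
$$\pi_t^\kappa(U_\kappa)=\Big(\sum_u1/\Lambda_t^{\kappa,u}\Big)^{-1}\le\mathrm e/k.$$
It follows that
$$\bar{\mathbb P}(U_\kappa=u\mid\mathcal G_t)\le\bar{\mathbb E}\big[\pi_t^\kappa(u)\mathbf 1\{\pi_t^\kappa(u)\le\mathrm e/k\}\mid\mathcal G_t\big]+\bar{\mathbb P}(\mathcal B\mid\mathcal G_t)\le\frac{\mathrm e}k+\bar{\mathbb P}(\mathcal B\mid\mathcal G_t).$$
By Doob's inequality, the last term is at most $1/k$ for all $t$, except with probability $k^3\mathrm e^{-\beta}$. In that case $\bar\theta_t=\bar{\mathbb E}[\theta_{a,i}\mid\mathcal G_t]$ has $\ell_1$ norm $k\tau$ and entries at most $4\tau/k$. Therefore
$$\|\bar\theta_t\|_2\le2\tau\quad\text{for all }t.\tag{10}$$

**Step 2: the group cannot be located.** Put $f^-=f_a-\langle\theta_{a,i},\cdot\rangle$. Condition on all parameters other than $H=H_{a,i}$ and $U_1,\dots,U_k$. Let $P_h$ be the law of the history given $H=h$. Let $Q$ be its law when $f_a$ is replaced by $f^-$, with the same rule from $\sigma$ onward. The law $Q$ does not depend on $h$. Write $\Lambda_t=dP_H/dQ$ for the history before period $t$.

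Given the past and $x_t$, the means of the next bit under $P_H$ and $Q$ differ by $|g_t|/\lambda$, where
$$g_t=A_t\,\bar{\mathbb E}\big[\psi(f_a(x_t))-\psi(f^-(x_t))\mid\mathcal G_t,x_t\big].$$
Let $v_t$ be the corresponding $\chi^2$ divergence. We show that $\sum_tv_t\le1$ with high probability.

On ordinary queries, $g_t$ vanishes outside segment $J_a$, and $|g_t|\le A_tk\tau$ inside it. By (9) and (7), these periods contribute at most $4n_2k^2\tau^2/\lambda\le1/2$.

On costly queries, $|g_t|\le A_t(|\langle\bar\theta_t,x_t\rangle|+\zeta_t)$, where
$$\zeta_t=\bar{\mathbb E}\big[|f_a(x_t)-\psi(f_a(x_t))|+|f^-(x_t)-\psi(f^-(x_t))|\ \big|\ \mathcal G_t,x_t\big].$$
By (8) and Markov's inequality, $\zeta_t\le\tau$ for all $t$, except with probability $4qkT\mathrm e^{-\beta}$. By Hoeffding's inequality, $|\langle\bar\theta_t,x_t\rangle|\le\sqrt{2\beta}\|\bar\theta_t\|_2$ for every costly query, except with probability $2T\mathrm e^{-\beta}$. This event covers all arriving queries, so it holds whichever ones the strategy selects. Together with (10), we get $|g_t|\le4\sqrt\beta\,\tau A_t$. The costly periods then contribute at most $160\beta n_1\tau^2/\lambda^2\le1/2$.

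Thus $\sum_tv_t\le1$ except with probability $7T^2\mathrm e^{-\beta}$. Each factor $\Lambda_{t+1}/\Lambda_t$ has conditional mean $1+v_t$, so $\Lambda_t\exp(-\sum_{j<t}v_j)$ is a supermartingale. Hence
$$\bar{\mathbb P}(\Lambda_t>T)\le\mathrm e/T+7T^2\mathrm e^{-\beta}\le3/T.$$

Let $\mathcal F_t$ be generated by the history before period $t$, by $J_a$, and by the parameters of the other arms. Let $\hat H$ be the posterior mode of $H$ given $\mathcal F_t$. Under the conditioning above,
$$\bar{\mathbb P}(\hat H=H,\ \Lambda_t\le T)\le\frac TG\sum_{h\in[G]}Q(\hat H=h)=\frac1T.$$
Removing the conditioning gives
$$\bar{\mathbb E}\max_h\bar{\mathbb P}(H_{a,i}=h\mid\mathcal F_t)=\bar{\mathbb P}(\hat H=H)\le4/T.\tag{11}$$

**Step 3: the predicted signal is small.** The $q$ vectors $\bar{\mathbb E}[\theta_{a,i}\mid\mathcal F_t]$ have disjoint supports. Each has $\ell_1$ norm $k\tau$ and entries at most $\tau\max_h\bar{\mathbb P}(H_{a,i}=h\mid\mathcal F_t)$. By (11),
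$$\bar{\mathbb E}\big\|\bar{\mathbb E}[\theta_a\mid\mathcal F_t]\big\|_2^2\le4qk\tau^2/T\le4\Delta^2/T.$$
Put $\hat g_t=A_t\,\bar{\mathbb E}[\psi(f_a(x_t))\mid\mathcal F_t,x_t]$. Using $\Sigma_0\preceq I$ for the linear part and (8) for the clipping error, we obtain
$$\sum_t\bar{\mathbb E}\hat g_t^2\le T\big(8\Delta^2/T+4q\Delta^2\mathrm e^{-\beta}\big)\le9\Delta^2.\tag{12}$$

**Step 4: the caps are rarely exceeded.** Let $Q_0$ be the law of the game in which all pulls of $a$ are answered as if $\theta_a=0$. By the chain rule, (9) and (12), the KL divergence from $\bar{\mathbb P}$ to $Q_0$ on $\mathcal F_{T+1}$ is at most $27\Delta^2$. By Pinsker's inequality, their total variation distance is at most $4\Delta\le1/200$.

Let $\mathcal D$ be the event that $\sigma\le T$ and that, in period $\sigma$, the cap $n_2$ is exceeded but $n_3$ is not. On $\mathcal D$, more than $n_2$ of the first $\lfloor n_3\rfloor$ pulls of $a$ lie in segment $J_a$. Under $Q_0$ the history is independent of $J_a$, so $Q_0(\mathcal D)\le n_3/(Ln_2)=1/200$. Thus $\mathbb P(\mathcal D)=\bar{\mathbb P}(\mathcal D)\le2/200$.

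We treat the other two caps by Markov's inequality under $\mathbb P$. Let $M$ be the total number of pulls on costly queries. Summing over arms gives
$$\sum_a\mathbb P(\sigma_a\le T)\le\frac{2K}{200}+\frac N{n_3}+\frac{\mathbb EM}{n_1}=\frac{3K}{200}+\frac{\mathbb EM}{n_1}.\tag{13}$$

**Step 5: the score.** Let $I_t$ indicate that query $t$ is ordinary and of segment $J_a$, so that $\sum_t\mathbb EI_t=\nu$. We split the expected score of arm $a$ on ordinary queries into three parts.

- Periods $t<\sigma$ contribute $\sum_t\bar{\mathbb E}[I_t\hat g_t]\le3\sqrt\nu\,\Delta$, by Cauchy–Schwarz and (12).
- Period $\sigma$ contributes at most $\big(\mathbb E\sum_tI_tf_a(x_t)^2\big)^{1/2}=\sqrt\nu\,\Delta$.
- Periods $t>\sigma$ contribute at most $\nu\Delta\,\mathbb P(\sigma\le T)$. Indeed, given the past and the parameters, $I_t|f_a(x_t)|$ has mean at most $\Delta/(2L)$.

Costly queries contribute at most $-\lambda\,\mathbb EM/8$. By (13), the total expected score is at most
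$$-\frac\lambda8\mathbb EM+\nu\Delta\Big(\frac{3K}{200}+\frac{\mathbb EM}{n_1}\Big)+4K\sqrt\nu\,\Delta=K\nu\Delta\Big(\frac3{200}+\frac4{\sqrt\nu}\Big)\le\frac{K\nu\Delta}{50}.\qquad∎$$

### B.2. Proof of Theorem 1

**Choice of parameters.** Put $\lambda=2$ if $Z<3$, and $\lambda=3Z/4$ otherwise. Let $s'=s-2$ and $K'=\min\{K,\lfloor N/10^8\rfloor\}$. Let $R$ be the value of (2) with $(K',s',\lambda)$ in place of $(K,s,Z)$. Then $R\gtrsim\Psi$. This is immediate if $K'=K$. Otherwise $K'\gtrsim N$, and all four terms defining $R$ are $\gtrsim N$.

We construct instances with $K'$ arms, one resource and at most $T^4$ coordinates. Additional arms and resources are copies of existing ones, and additional coordinates are independent signs. None of these helps the policy. From now on we write $K$ for $K'$.

Take
$$q=\max\Big\{1,\Big\lfloor\frac{R^2}{\lambda K^2T}\Big\rfloor\Big\},\qquad k=\max\Big\{1,\Big\lfloor\Big(\frac{R^3}{q\lambda^3KN^2}\Big)^{1/2}\Big\rfloor\Big\}.$$
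The bounds $R\le K\sqrt{\lambda s'T}$ and $R\le N$ give $q\le\min\{s',T\}$. If $k>1$, the other two terms defining $R$ give
$$(qk)^2\le\frac{qR^3}{\lambda^3KN^2}\le\max\Big\{\frac{R^3}{\lambda^3KN^2},\ \frac{R^5}{\lambda^4K^3N^2T}\Big\}\le s'^2.$$
In that case we also have $qk^2\le R^3/N^2\le T$. Since $q\ge R^2/(2\lambda K^2T)$, we further get $k^2\le2RKT/(\lambda^2N^2)\le L$.

Hence (3) holds and $qk\le s-2$ in all cases. The number of coordinates is $2+LqGk^2\le T^4$. Each rounding loses at most a factor of two, so (4) gives
$$N\Delta\ge\frac{c_0R}{2\sqrt{\log T}}.\tag{14}$$

**The gain available offline.** Call a segment *planted* if it equals some $J_a$, and assign to it the smallest such arm $a$. Call a query of that segment *favorable* if $f_a(x)>0$, and call $\psi(f_a(x))$ its gain. Let $N_*=\lfloor N/8\rfloor$. Let $\mathcal A$ consist of the first $N_*$ favorable queries, or all of them if there are fewer. Let $S$ be their total gain.

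In a planted segment, $f_a(x)$ is symmetric, with second moment $\Delta^2$ and fourth moment at most $3\Delta^4$. Hölder's inequality gives $\mathbb E|f_a(x)|\ge\Delta/\sqrt3$. By (8), the conditional mean of $\psi(f_a(x))_+$ is then at least $\Delta/4$.

Given the parameters, the probability that $N_*$ favorable queries precede period $t$ is at most $K\nu/N_*\le1/2$. This event is independent of $x_t$. The expected number of planted segments is at least $K(1-K/L)\ge K/2$. Therefore $\mathbb ES\ge K\nu\Delta/16$, and by (6),
$$\mathbb ES-K\nu\Delta/50\ge N\Delta/800.\tag{15}$$

**Unknown rewards ($Z<3$).** Let the reward be the score $1-2Y$. Let each pull consume one unit, and let the capacity be $N$. When no clipping occurs, the means are linear with
$$\mu_a=-\tfrac12\mathbf e_1+\theta_a,\qquad W_a=(\mathbf e_1+\mathbf e_2)^\top.$$
A feasible fluid solution serves at most $N$ queries and earns at most $N$, so part 3 of Assumption 1 holds. We have $V^{\rm Off}\ge S$. We may assume that the policy never attempts more than $N$ pulls. Proposition 1 and (15) then show that the regret, averaged over the prior, is at least $N\Delta/800$.

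**Unknown consumptions ($Z\ge3$).** Let each pull earn reward $1$ and consume $Y$, and let the capacity be $C=N_*/\lambda$. When no clipping occurs, the means are linear with
$$\mu_a=\mathbf e_1+\mathbf e_2,\qquad W_a=\big(\tfrac34\mathbf e_1+\tfrac1\lambda\mathbf e_2-\tfrac1\lambda\theta_a\big)^\top.$$
Every pull has mean consumption at least $3/(4\lambda)=1/Z$. A feasible fluid solution therefore serves, and earns, at most $ZC\le N/6$. This verifies part 3 of Assumption 1.

A policy consumes at most $C+1$, including a final infeasible pull. So it makes at most $Z(C+1)\le N$ pulls in expectation. Its number of pulls equals its total score plus $\lambda$ times its total consumption. Proposition 1 gives
$$\mathbb EV^\pi\le K\nu\Delta/50+N_*+\lambda.$$

Offline, serving $\mathcal A$ uses $(|\mathcal A|-S)/\lambda$ units. The remainder suffices for $\lfloor N_*-|\mathcal A|+S\rfloor\le N_*$ ordinary queries from unplanted segments. Each period brings such a query with probability at least $15/32$. By Hoeffding's inequality, at least $T/8\ge N_*$ of them arrive, except with probability $\mathrm e^{-T/5}$. Thus $\mathbb EV^{\rm Off}\ge N_*+\mathbb ES-2$. By (15), the average regret is at least $N\Delta/800-\lambda-2$.

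**Removing the clipping.** For each parameter value $\theta$, define $F_\theta$ as follows. Draw $x\sim F_0$, and if $\max_a|f_a(x)|>1/4$, set all coordinates except the first two to zero. Under $F_\theta$ no clipping occurs. The model is then exactly linear, with $(qk+2)$-sparse coefficient vectors whose entries lie in $[-1,1]$. The verifications of part 3 of Assumption 1 are unchanged.

By (8), the modification has probability at most $2K\mathrm e^{-\beta}$ per period. It changes the second-moment matrix by at most $2KT^4\mathrm e^{-\beta}<1/4$ in operator norm, so all eigenvalues lie in $[1/4,2]$. The two processes can be coupled to agree except with probability $2KT\mathrm e^{-\beta}$, so the regret changes by less than $1$.

Hence some instance satisfying Assumption 1 has regret at least $N\Delta/800-\lambda-3$. Each of the four terms defining $R$ is at least $\sqrt{\lambda N}$, and $N\ge c_1\lambda(\log T)/2$. By (14), $N\Delta\ge c_0\lambda\sqrt{c_1/8}$. For large $c_1$, the regret is therefore at least $N\Delta/1600\gtrsim\Psi/\sqrt{\log T}$. ∎

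### B.3. Proof of Theorem 2

The event that $\mathcal V$ contains no suitable model contributes at most $2$ to the regret. Condition on a pilot sample for which a suitable model $v^*$ exists. Let $\mathcal T$ be the set of periods after the pilot and before the algorithm stops. Whether $t\in\mathcal T$ is decided before $x_t$ is drawn. Call $t\in\mathcal T$ *good* if $v^*$ is $\epsilon$-close at $x_t$. The expected number of other periods in $\mathcal T$ is at most $\iota$.

In a given period, let $f_a$ now denote the true mean loss of arm $a$. For $a\in[K]$, put
$$u_a=S_\epsilon(f_a^{v^*}-\hat f_a),\qquad D_a=f_a^{v^*}+\hat f_a+\epsilon,\qquad\rho_a=u_a^2/D_a.$$
Put $u_0=\rho_0=0$, and note that $f_0=h_0$. In a good period $|f_a^{v^*}-f_a|\le\epsilon$. For $a\in[K]$ this gives
$$u_a(f_a-\hat f_a)\ge u_a^2,\qquad h_a-4\epsilon-(u_a)_-\le f_a\le h_a+(u_a)_+,\qquad D_a\le2h_a+(u_a)_+.\tag{16}$$

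**Step 1: forecasting error.** Suppose that arm $a\ne0$ is pulled in a good period. Since $X_t$ and $\hat f_a$ lie in $[0,1]$, the conditional mean of $(X_t-\hat f_a)^2$ is at most $f_a+\hat f_a\le D_a$. We have $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. By (16), the conditional mean increase of $\log w(v^*)$ is therefore at least $\rho_a/2-\rho_a/4$.

In any other period, $\log w(v^*)$ decreases by at most $1$. The total weight stays equal to $|\mathcal V|$, so $\log w(v^*)\le\log|\mathcal V|$. Hence
$$\mathbb E\sum_{t\ \rm good}\sum_ap_a\rho_a\le4(\log|\mathcal V|+\iota)\le4\mathsf H.\tag{17}$$

**Step 2: primal regret.** Fix a good period. Write $\Gamma_a=h_a-h_{\hat a}$ and $\vartheta=(K+1)h_0/\gamma$. Then $h_a\le h_0+\Gamma_a$ and $\sum_ap_a\Gamma_a\le Kh_0/\gamma$. For every arm, including $\hat a$, we have
$$p_a\ge\frac{h_0}{\gamma(\vartheta+\Gamma_a)}.$$

By (16), $(u_a)_+^2\le\rho_a(2h_a+(u_a)_+)$. It follows that
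$$(u_a)_+\le\sqrt{2h_a\rho_a}+\rho_a\le h_a/\gamma+2\gamma\rho_a.$$
Using $f_a\le h_a+(u_a)_+$ and $\gamma\ge1$, we obtain
$$\sum_ap_af_a-h_{\hat a}\le2\vartheta+2\gamma\sum_ap_a\rho_a.\tag{18}$$

Now fix a comparison arm $a$, and put $\xi=(u_a)_--\Gamma_a$. By (16),
$$h_{\hat a}-f_a\le4\epsilon\mathbf 1\{a\ne0\}+\xi.$$
Since $(u_a)_-\le h_a$, we have $\xi\le h_{\hat a}\le h_0$. If $\xi>\vartheta$, then $u_a<0$, $|u_a|=\xi+\Gamma_a$ and $D_a\le2(h_0+\Gamma_a)$. In that case
$$\gamma p_a\rho_a\ge\frac{h_0}{\xi+\Gamma_a}\cdot\frac{(\xi+\Gamma_a)^2}{2(h_0+\Gamma_a)}\ge\frac\xi2.$$
Thus $\xi\le\vartheta+2\gamma p_a\rho_a$ in all cases. Adding (18) gives
$$\sum_{a'}p_{a'}f_{a'}-f_a\le4\epsilon\mathbf 1\{a\ne0\}+3\vartheta+4\gamma\sum_{a'}p_{a'}\rho_{a'}.$$

Average this over $a$ drawn from $y^*(x_t)$, with the unused probability on the null arm. Sum over $\mathcal T$ and apply (17). A period that is not good costs at most $1$. The expected excess loss over $y^*$ is then at most $4\epsilon N+3\vartheta T+17\gamma\mathsf H$.

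Let $\mathcal E$ be this bound multiplied by $z+2$. The choice of $\gamma$ gives
$$\mathcal E\lesssim zN\epsilon+\sqrt{zKT\mathsf H}+z\mathsf H+1.\tag{19}$$

**Step 3: the dual update.** Given the past, the mean of $r_t-z\sum_{i\in[m]}\eta_{t,i}\tilde b_{t,i}$ under $y^*$ is at least $V^{\rm UB}/T-z(1-\eta_{t,0})B/T$. Since $V^{\rm UB}\le zB$ and $|\mathcal T|\le T$, Step 2 yields
$$\mathbb E\sum_{t\in\mathcal T}r_t\ge V^{\rm UB}-zB+z\,\mathbb E\sum_{t\in\mathcal T}\sum_{i=0}^m\eta_{t,i}\tilde b_{t,i}-\mathcal E.\tag{20}$$
For each $j\in\{0,\dots,m\}$, the final weights satisfy
$$\delta(1-\delta)\sum_{t\in\mathcal T}\tilde b_{t,j}\le\log\alpha_j\le\log\|\alpha\|_1\le\log(m+1)+\delta\sum_{t\in\mathcal T}\sum_{i=0}^m\eta_{t,i}\tilde b_{t,i}.$$
Some $j$ has $\sum_{t\in\mathcal T}\tilde b_{t,j}\ge B-1-Kn$. If the algorithm stops early, this is the resource that caused the stop. Otherwise it is the dummy resource. The double sum in (20) is therefore at least
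$$B-1-Kn-\delta B-\frac{\log(m+1)}\delta\ge B-1-Kn-2\sqrt{B\log(m+1)}-2\log(m+1).$$
The pilot earns at least $-Kn$. Combining (19) and (20) with $z\le Z$ and $z\sqrt B\le\sqrt{ZN}$ proves the theorem. ∎

### B.4. Proof of Theorem 3

Let $\Phi=\min\{N,\Psi_1,m^{1/5}\Psi_2,m^{1/2}\Psi_3\}$. If $\Phi=N$, decline every query. The regret is then at most $V^{\rm UB}\le N$.

Suppose that $\Phi<N$. Each $\Psi_j$ is at least $\sqrt{ZN}$, so $Z\le\sqrt{ZN}\le\Phi$. The last two terms in Theorem 2 are thus $\lesssim\ell\Phi$. Moreover, since $\Phi\le T$,
$$\mathsf H\lesssim\frac{\ell\Phi^2}{ZKT}\quad\text{implies}\quad\sqrt{ZKT\mathsf H}+Z\mathsf H\lesssim\ell\Phi.\tag{21}$$

In the first two cases below we take $n=\lceil c_2\ell^3\Phi/(ZK)\rceil$. There, either $\Phi^3=Z^3Ks^2N^2$ or $\Phi^5=Z^4K^3s^2N^2mT$. Together with $\Phi\le N\le T$, each identity gives $\Phi\ge ZKs$. Hence $n\ge c_2s\ell^3$ and $ZKn\lesssim\ell^3\Phi$. If $n>T$, the theorem is trivial. Otherwise Lemma 2 applies, and its radius satisfies
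$$(ZN\varrho)^2\lesssim Z^3Ks^2N^2/\Phi=\Psi_1^3/\Phi.\tag{22}$$

**Case $\Phi=\Psi_1$.** Let $\mathcal V$ contain only the pilot estimate. Take $\epsilon=\varrho$ and $\iota=\mathsf H=0$. By (22), $ZN\epsilon\lesssim\Phi$.

**Case $\Phi=m^{1/5}\Psi_2$.** Here $\Phi^5=\Psi_1^3ZK^2mT$. Since $\Phi\le\Psi_1$, we have $\Phi^2\ge ZK^2mT$. Take
$$q=\Big\lceil\frac{\Phi^2}{ZK^2mT}\Big\rceil\le\frac{2\Phi^2}{ZK^2mT},\qquad\epsilon=\varrho\sqrt{\frac{2\log(2(m+1)KT)}q},\qquad\iota=1.$$
Let $\mathcal V$ contain all models obtained by adding an element of $\mathcal M(\varrho,q)$ to each of the $(m+1)K$ pilot vectors.

On the event of Lemma 2, Lemma 1 and Fubini's theorem give each true vector an approximant whose error exceeds $\epsilon$ with $F$-probability at most $1/((m+1)KT)$. So the hypothesis of Theorem 2 holds. We can take $\mathsf H\lesssim mKq\ell$, and then (21) applies. Finally, by (22),
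$$(ZN\epsilon)^2\lesssim\ell\cdot\frac{\Psi_1^3}\Phi\cdot\frac{ZK^2mT}{\Phi^2}=\ell\Phi^2.$$

**Case $\Phi=m^{1/2}\Psi_3$.** Take $n=0$, $\epsilon=1/T$ and $\iota=0$. Let $\mathcal V$ contain all models whose vectors are $s$-sparse, with entries that are multiples of $1/(sT)$ in $[-1,1]$. One of them is $\epsilon$-close everywhere. We can take $\mathsf H\lesssim mKs\ell=\ell\Phi^2/(ZKT)$, so (21) applies. Also $ZN\epsilon\le Z\le\Phi$.

In every case, Theorem 2 gives regret $\lesssim\ell^3\Phi$. ∎
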